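# On the hardness of properly learning bounded-depth circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alekhnovich et al. (2008) proved that DNF formulas are not properly PAC learnable in polynomial time unless NP = RP. For circuits of depth three or more, hardness has required either a stronger assumption or a hypothesis almost as small as the target. We remove both requirements. For every depth $d\ge2$, constant or growing as $o(\log n/\log\log n)$, circuits of depth $d$ are properly learnable if and only if NP = RP. The hardness holds for targets that are monotone formulas of linear size, for hypotheses of any polynomial size, and for accuracy as low as $\frac12+n^{-1+\delta}$. When $d\ge3$ it also holds with membership queries. We deduce that the size of the smallest depth-$d$ circuit consistent with $m$ examples is NP-hard, under randomised reductions, to approximate within $m^{1-\epsilon}$.

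*Keywords:* proper learning, bounded-depth circuits, NP-hardness, minimum consistent hypothesis, switching lemma

## 1. Introduction

Which classes of Boolean expressions can be learned efficiently has been a central question since Valiant introduced the PAC model [1]. Pitt and Valiant [2] found that the task can be NP-hard when the learner is *proper*, meaning that it writes its hypothesis in the same form as the target. Proper learning is closely tied to optimisation. Finding a sufficiently small consistent hypothesis is enough for learning [3], and Board and Pitt [4] proved a converse for classes that can absorb a list of exceptions cheaply.

A polynomial-time learner may output a hypothesis much larger than the target. A hardness proof must therefore defeat every polynomial increase in size, and few such proofs are known from NP ≠ RP. Alekhnovich et al. [5] gave one for DNF formulas, even against unions of halfspaces, and Feldman [6] showed that proper learning of DNF remains hard with membership queries. Both results require inverse-polynomial error. Khot and Saket [7] reached accuracy close to $\frac12$ for hypotheses with a constant number of terms. Chalermsook et al. [8] settled proper learning of deterministic automata.

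DNF formulas are the circuits of depth two, and the known results for greater depths are of two kinds. The first kind uses stronger assumptions. Cryptographic assumptions exclude learning with any efficient hypothesis [9, 10, 11]. Exponential-time and parameterised assumptions give lower bounds for related proper learning problems [12, 13, 14], and the hardness of factoring gives strong inapproximability for circuit minimisation at large constant depth [15].

The second kind limits the size of the hypothesis. Ilango [16] showed that exactly minimising a depth-$d$ formula, given its truth table, is NP-hard under randomised quasi-polynomial reductions. Hirahara [17] proved NP-hardness of learning programs, and of related circuit problems, with a subpolynomial gap in size. To our knowledge, whether proper learning of depth-$d$ circuits is NP-hard has remained open for every $d\ge3$.

We prove that it is NP-hard at every depth up to $o(\log n/\log\log n)$ (Theorem 7). No weaker assumption can suffice, since these classes are properly learnable if NP = RP. The theorem covers circuits, formulas and their monotone versions together. It applies to learners with accuracy only $\frac12+n^{-1+\delta}$, which appears to be new even for DNF.

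The reduction of [5] does not extend directly, because its labels are computed by a 2-CNF that a deeper hypothesis can simply copy. We place many copies of its graph-colouring gadget at the bottom of a formula that needs all $d$ of its layers. If the graph has a good colouring, the target can evaluate the bottom gates of this formula. If the graph has no large independent set, then with high probability no bottom gate of a given polynomial-size circuit contains a whole bottom gate of the formula. A switching lemma shows that missing even one variable of each such gate costs the circuit a layer.

The layered formula and its restrictions follow the depth hierarchy theorems of Sipser [18], Håstad [19], and Håstad et al. [20]. Cai et al. [21] showed that small changes in bottom fan-in can matter. Our switching lemma is proved by Razborov's encoding method [22], in the weighted form presented by Thapen [23].

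Section 2 fixes the models and states the results we cite. Section 3 proves the switching lemma, gives the reduction and derives the main theorem. Appendix A treats the minimum-consistent-circuit problem.

### 1.1. A note on hypothesis size

The word "proper" is used in two senses in the literature. In the narrow sense, the hypothesis must obey the same size bound as the target. In the broad sense, it must have the same form, and only the running time limits its size. We always use the broad sense, which makes a hardness result stronger.

We do keep the restriction on depth. For hypotheses that are arbitrary circuits, there are known obstacles to proving NP-hardness [24].

## 2. Notation and definitions

### 2.1. Circuits

Logarithms are to base two. A *circuit* is a directed acyclic graph with one output. Its sources are labelled by literals or constants, and its other nodes are AND and OR gates of unbounded fan-in. We do not require it to be layered or alternating.

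The *height* of a node is the length of the longest path reaching it, and the *depth* of the circuit is the height of its output. The *size* is the number of wires. Circuits of size at most $S$ on $n$ variables have at most $S$ gates and compute $2^{O(S\log(S+n))}$ different functions. A *formula* is a circuit whose graph is a tree. It is *monotone* if no variable is negated.

A *term* is an AND of literals, and a *DNF* is an OR of terms. We write $\mathrm{DT}(h)$ for the least depth of a decision tree computing $h$, so $\mathrm{DT}(h)=0$ means that $h$ is constant. Identifying variables does not increase $\mathrm{DT}(h)$. If $\mathrm{DT}(h)<\ell$, then both $h$ and $\neg h$ have DNFs with fewer than $\ell$ literals per term.

**Definition 1 (Admissible depth).** An integer function $d=d(n)\ge2$ is *admissible* if it is computable in time polynomial in $n$ and $d(n)=o(\log n/\log\log n)$. Every constant $d\ge2$ is admissible.

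Throughout, "depth $d$" means depth at most $d(n)$.

### 2.2. Learning models

A learner receives independent examples $(x,f(x))$, where the target $f$ and the distribution of $x\in\{0,1\}^n$ are unknown. The *accuracy* of a hypothesis $h$ is $\Pr[h(x)=f(x)]$. A *membership query* returns the value of $f$ at a point chosen by the learner.

**Definition 2 (Proper learnability).** Depth-$d$ circuits are *properly learnable* if there is a randomised algorithm with the following property. Given $n$, $s$ and $\epsilon$, it runs in time polynomial in $n$, $s$ and $1/\epsilon$. For every distribution and every depth-$d$ target of size at most $s$, it outputs with probability at least $2/3$ a depth-$d$ circuit of accuracy at least $1-\epsilon$.

Our lower bound applies to a much less demanding task.

**Definition 3 ($\delta$-weak learner).** Let $0<\delta<1$. A *$\delta$-weak learner for depth $d$* is a randomised algorithm that runs in time polynomial in $n$ and meets the following requirement for all sufficiently large $n$. For every distribution and every monotone depth-$d$ formula of size at most $n$, it outputs with probability at least $2/3$ a depth-$d$ circuit of accuracy at least $\frac12+n^{\delta-1}$. It may use membership queries whenever $d(n)\ge3$.

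**Lemma 1 (Blumer et al. [3]).** *Let $H$ be a finite set of hypotheses. Given at least $\ln(10|H|)/\epsilon$ examples, with probability at least $9/10$ every member of $H$ consistent with them has accuracy at least $1-\epsilon$.*

### 2.3. Graph colouring

For a graph $G$ on $N$ vertices, $\chi(G)$ is the chromatic number and $\alpha(G)$ is the size of the largest independent set.

**Theorem 2 (Feige and Kilian [25]).** *For every $\zeta>0$ there is a randomised polynomial-time map from instances of SAT to graphs $G$ such that, with probability at least $0.99$,*

- *a satisfiable instance gives $\chi(G)\le N^\zeta$;*
- *an unsatisfiable instance gives $\alpha(G)\le N^\zeta$.*

By padding the instance, we may take $N$ larger than any given constant. We may also assume that $G$ has no isolated vertex: apply the theorem with $\zeta/2$ and add a vertex adjacent to all the others.

### 2.4. Blocks and restrictions

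**Definition 4 (Blocks).** An *AND block* is an ordered set of at least two variables. Its *ordinary values* are the assignments with exactly one zero. To *star* the block is to leave its first variable free and set the others to one.

A *$q$-restriction* acts independently on each of a family of disjoint blocks. It stars a block with probability $q$, and otherwise gives it a uniformly random ordinary value.

*OR blocks* and their restrictions are defined by exchanging zero and one.

Thus the AND of an AND block is zero at every ordinary value, and equals the free variable when the block is starred. A term *touches* a block if it mentions one of its variables. It *covers* an AND block if it contains all of that block's variables unnegated.

## 3. Hardness of proper learning

We begin with the switching lemma. Its assumption that no block is covered cannot be dropped. The OR over all blocks of the AND of each block restricts to the OR of all the free variables, which has full decision-tree depth.

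**Lemma 3.** *Let $h$ be a DNF on disjoint AND blocks, each with at most $D$ variables, and suppose that no term covers a block. Let $\rho$ be a $q$-restriction with $0<q\le\frac12$, and let $L,t\ge1$ be integers.*

1. *If every term touches at most $L$ blocks, then $\Pr[\mathrm{DT}(h|_\rho)\ge t]\le(8qLD)^t$.*
2. *If $h$ has at most $S$ terms, of any width, then $\Pr[\mathrm{DT}(h|_\rho)\ge t]\le(8qLD)^t+Se^{-L/(2D)}$.*

**Proof.** We first prove part 1. Delete every term that is contradictory or has two negated variables in one block. This does not change $h|_\rho$, since a block never contains two zeros.

In each block, the literals of a remaining term are satisfied by some ordinary value. If the term has a negated variable there, put the zero on that variable. Otherwise put it on a variable that the term omits, which exists because the block is not covered.

*A decision tree.* Order the terms. Initially call the starred blocks *open* and the others *closed*. Call a term *dead* if it has a false literal in a closed block. Literals in open blocks are ignored for this purpose, even when $\rho$ fixes them.

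At each stage, select the first term that is not dead. If there is none, output zero. If the selected term touches no open block, output one. Otherwise query, in order, the free variables of all the open blocks that it touches, close those blocks, and repeat. This tree computes $h|_\rho$.

*Encoding.* Suppose that $\mathrm{DT}(h|_\rho)\ge t$. Take the first path of the tree with at least $t$ queries, and cut it after $t$ queries. Let $T_1,\dots,T_p$ be the terms that prompted these queries, and let $J_i$ be the set of blocks queried for $T_i$. The sets $J_i$ are disjoint and contain $t$ blocks in all.

Obtain $\rho'$ from $\rho$ by giving each block of $J_i$ the first ordinary value that satisfies the literals of $T_i$ in that block. For each of the $t$ blocks, in order, record three items:

- its position among the blocks touched by its term;
- whether it is the last block of its set $J_i$;
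- the answer to its query.

There are at most $(4L)^t$ possible records.

*Decoding.* We show that $\rho'$ and the record determine $\rho$. Suppose that $J_1,\dots,J_{i-1}$ have been recovered. In $\rho'$, reset those blocks to their values on the path, and regard exactly the blocks that are still starred as open.

Every block that was closed when the tree selected $T_i$ now has the value it had then. Hence all terms before $T_i$ are dead. The other blocks touched by $T_i$ either lie in $J_i$, where its literals are satisfied, or are still open. The latter is possible only when $i=p$. So $T_i$ is the first term that is not dead, and the record identifies $J_i$. Once all the sets are known, starring their blocks in $\rho'$ gives $\rho$.

*Counting.* Each of the $t$ changes replaces an outcome of probability $q$ by one of probability at least $1/(2D)$. Therefore $\Pr[\rho]\le(2qD)^t\Pr[\rho']$. Summing over all $\rho'$ and all records gives the bound $(8qLD)^t$.

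For part 2, note that any given literal is fixed to false with probability at least $(1-q)/D\ge1/(2D)$. For a negated literal this uses the fact that its block has a second variable. Blocks are independent, so with probability at least $1-Se^{-L/(2D)}$ every term touching more than $L$ blocks is falsified. Applying part 1 to the DNF formed by the other terms gives the result. ∎

By negating all variables, part 1 also applies to OR blocks whenever every term has fewer literals than any block has variables.

We next use a graph to conceal the position of a block. Let $G=(V,E)$ have $N$ vertices, none isolated, and let $r\ge2$. The encoding below and the DNF in Lemma 4 are those of Alekhnovich et al. [5], who built on Pitt and Valiant [2].

**Definition 5 (Sites).** A *site* is an array of variables $x_{i,v}$, with rows $i\in\{1,\dots,r\}$ and columns $v\in V$. An *anchor* $u\in V^r$ fixes $x_{i,u_i}=0$ in each row $i$. It also fixes $x_{i,v}=1$ for every $v\ne u_i$ that is not adjacent to $u_i$. The remaining variables form the AND block
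$$
W(u)=\{x_{i,v}:\{u_i,v\}\in E\},
$$
which has between $r$ and $rN$ variables.

**Lemma 4.**

1. *There is a monotone DNF $g$ on a site, of size at most $\chi(G)^r(rN+1)$, which equals the AND of $W(u)$ under every anchor $u$.*
2. *Let $T$ be any term and let $u$ be a uniformly random anchor. The probability that $u$ does not falsify $T$ and that $T$ covers $W(u)$ is at most $(\alpha(G)/N)^r$.*

**Proof.** Fix a proper colouring $c$ with $\chi(G)$ colours, and put
$$
g(x)=\bigvee_{a\in\{1,\dots,\chi(G)\}^r}\ \bigwedge_{(i,v):\,c(v)\ne a_i}x_{i,v}.
$$
Then $g(x)=1$ exactly when, in each row, all the zeros have the same colour. Under an anchor $u$, row $i$ has a zero at $u_i$, and its other zeros are at neighbours of $u_i$. So $g(x)=1$ exactly when $W(u)$ contains no zero. This proves part 1.

For part 2, let $A_i$ be the set of vertices $v$ such that $x_{i,v}$ does not occur unnegated in $T$. If $u$ does not falsify $T$, then $u_i\in A_i$. If $T$ covers $W(u)$, then no neighbour of $u_i$ lies in $A_i$. Thus $u_i$ is isolated in the subgraph induced by $A_i$. The isolated vertices of that subgraph form an independent set in $G$, so there are at most $\alpha(G)$ choices for each $u_i$. ∎

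We can now describe the reduction. Fix an admissible depth function, a number $\delta\in(0,1)$ and an integer $R\ge1$. Define the constants
$$
K=\lceil14/\delta\rceil,\qquad r=(2R+2)(K+9)+1.
$$
All estimates below assume that $N$ is sufficiently large in terms of these choices. Given $G$, put
$$
n=N^{K+9},\qquad d=d(n),\qquad \ell=\lceil(\log n)^2\rceil.
$$
The construction has layers $k=1,\dots,d-1$, with parameters
$$
q_k=\begin{cases}N^{-K}&\text{if }k=1,\\ 1/(16\ell^2)&\text{if }1<k<d-1,\\ N^{-5}&\text{if }k=d-1>1,\end{cases}
\qquad M_k=\ell/q_k .
$$

Let $Z_0$ consist of a single variable $y$, which will be the label. For $1\le k\le d-2$, each variable of $Z_{k-1}$ *owns* a group of $M_k$ new blocks, each with $\ell$ variables. The variables of all these blocks form $Z_k$. They are AND blocks if $d-1-k$ is even, and OR blocks if it is odd. Finally, each variable of $Z_{d-2}$ owns a group of $M_{d-1}$ new sites, whose variables form $Z_{d-1}$.

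Admissibility gives $(16\ell^4)^d=n^{o(1)}\le N$. The total number $B$ of sites therefore satisfies
$$
B=\ell^{d-2}\prod_{k=1}^{d-1}M_k\le N^{K+5}(16\ell^4)^d\le N^{K+6}. \tag{1}
$$
In particular, $|Z_{d-1}|=BrN\le n$, and there are at most $dB\le n$ groups.

A labelled example $(x,y)$ is drawn as follows.

1. Give every site an independent uniform anchor, so that each site contributes one AND block.
2. For each $k$, apply an independent $q_k$-restriction to the blocks of layer $k$.
3. In any group with no starred block, replace the value of the first block by a star.
4. Choose $y\in\{0,1\}$ uniformly. For $k=1,\dots,d-1$ in turn, give each free variable of $Z_k$ the value of the variable that owns its group.

The string $x\in\{0,1\}^n$ lists the values of $Z_{d-1}$, padded with zeros. Call the resulting distribution $\mathcal P_G$. Sampling it requires no colouring. It can be done in polynomial time with fair coins, up to an exponentially small statistical error that we ignore.

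**Lemma 5.** *If $\chi(G)\le N^{1/r}$, there is a monotone formula $f$ of depth $d$ and size at most $n$ such that $f(x)=y$ throughout the support of $\mathcal P_G$.*

*If also $d\ge3$, then $f$ can be chosen to agree on all of $\{0,1\}^n$ with a formula $f_G$ of depth $d+1$ that is constructed in polynomial time from $G$ alone.*

**Proof.** Every group contains a starred block. Hence a variable that owns AND blocks equals the OR, over its blocks, of the AND of each block. Dually, a variable that owns OR blocks equals the AND, over its blocks, of the OR of each block.

Substitute these identities into one another, starting from $y$. In the last layer, compute the AND of each block by the DNF $g$ of Lemma 4, and merge its top OR into the OR of its group. Each of the $d-1$ layers now contributes two levels of gates. The block types alternate, so the lower level of each layer merges with the upper level of the next. The result is a monotone formula for $y$, of depth $2(d-1)-(d-2)=d$.

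Suppose that $d\ge3$. Layer $d-2$ has OR blocks, so before merging, each $z\in Z_{d-3}$ is computed by an AND gate. For every site below $z$, add to this gate the clauses
$$
x_{i,v}\vee x_{i,w}\qquad\text{for all }i\text{ and all distinct non-adjacent }v,w. \tag{2}
$$
These clauses hold on the support of $\mathcal P_G$, and adding them does not increase the depth.

When a site satisfies (2), the zeros in each of its rows form a clique. Its DNF $g$ is then true exactly when every row has at most one zero. So on such a site $g$ agrees with
$$
g^*(x)=\bigwedge_{i}\ \bigwedge_{\{v,w\}\in E}(x_{i,v}\vee x_{i,w}).
$$
When a site below $z$ violates (2), the gate for $z$ is zero whatever the values of the copies of $g$. Replacing every $g$ by $g^*$ therefore preserves the function on all inputs. This gives $f_G$, which has depth $d+1$ and does not involve the colouring.

It remains to count the wires of $f$. The tree above the sites has at most $2B$ wires. Each copy of $g$ has at most $N(rN+1)$, since $\chi(G)^r\le N$. The clauses (2) add at most $2rN^2$ per site. By (1), the total is at most $N^3B\le n$. ∎

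**Lemma 6.** *If $\alpha(G)\le N^{1/r}$, then every circuit $C$ of depth $d$ and size at most $S=n^R$ satisfies*
$$
\Pr_{(x,y)\sim\mathcal P_G}[C(x)=y]\le\tfrac12+\tfrac12n^{\delta-1}.
$$

**Proof.** Set the padding variables to zero. We may assume that the output of $C$ is a gate. We will show that, for most outcomes of steps 1–3, the value $C(x)$ does not depend on $y$.

A group in layer $k$ has no star after step 2 with probability $(1-q_k)^{M_k}\le e^{-\ell}$. Thus step 3 changes anything with probability at most $ne^{-\ell}$. We analyse the process without that step and add this probability at the end.

Reveal the random choices layer by layer, from layer $d-1$ to layer $1$. Once layers $k,\dots,d-1$ are revealed, each input of $C$ is a constant or a copy of a variable of $Z_{k-1}$.

For $k\ge2$, say that layer $k$ *succeeds* if every gate of height at most $d-k+1$ then computes a function of $Z_{k-1}$ with decision-tree depth less than $\ell$. Say that layer $1$ succeeds if the output gate then computes a constant. Accordingly, put $t_k=\ell$ for $k\ge2$ and $t_1=1$. Also put
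$$
\beta_{d-1}=8rN^3q_{d-1},\qquad \beta_k=8\ell^2q_k\quad(k<d-1).
$$
Our choice of parameters gives $\beta_k\le\frac12$ for $k\ge2$, and $\beta_1\le N^{4-K}$.

*The layer of sites.* Consider a gate of height at most two. Either its function or the negation is a DNF with at most $S$ terms. Apply the anchors, deleting falsified terms and satisfied literals. By Lemma 4, the probability that some surviving term covers some block is at most
$$
SB\,(\alpha(G)/N)^r\le SB\,N^{1-r}=SB\,n^{-2R-2}.
$$
If no term does so, apply part 2 of Lemma 3 with $D=rN$ and $L=N^2$. Then identify each free variable with the owner of its group, which cannot increase decision-tree depth. The gate has decision-tree depth at least $t_{d-1}$ with probability at most
$$
SB\,n^{-2R-2}+Se^{-N/(2r)}+\beta_{d-1}^{\,t_{d-1}}. \tag{3}
$$

*The other layers.* Let $k<d-1$, and fix any outcome of layers $k+1,\dots,d-1$ for which layer $k+1$ succeeds. Consider a gate of height at most $d-k+1$. Each of its inputs computes a function of $Z_k$ with decision-tree depth less than $\ell$. Hence the gate or its negation has a DNF on $Z_k$ with fewer than $\ell$ literals per term.

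The blocks of layer $k$ have $\ell$ variables, and their restriction is independent of the choices already revealed. Part 1 of Lemma 3 therefore applies with $L=D=\ell$, for either type of block. After the free variables are identified with their owners, the gate has decision-tree depth at least $t_k$ with probability at most
$$
\beta_k^{\,t_k}. \tag{4}
$$

*Adding the failure probabilities.* For each layer $k\ge2$, we sum (3) or (4) over at most $S$ gates. For layer $1$ we need only the output gate. This includes the case $d=2$, in which layer $1$ is the layer of sites. The probability that some layer fails or that step 3 changes anything is at most
$$
\beta_1+S^2B\,n^{-2R-2}+dS\,2^{-\ell}+S^2e^{-N/(2r)}+ne^{-\ell}.
$$
The second summand is at most $1/n$, and the last three are $n^{-\omega(1)}$. The total is at most $2N^{4-K}$.

Outside this event, $C(x)$ is determined before $y$ is chosen, so it equals $y$ with probability exactly $\frac12$. Consequently
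$$
\Pr[C(x)=y]\le\frac12+N^{4-K}=\frac12+\frac{N^{13}}{n}.
$$
Since $n^\delta\ge N^{14}$, the lemma follows. ∎

The two lemmas give the main result.

**Theorem 7.** *Let $d$ be admissible and let $0<\delta<1$. The following are equivalent.*

1. $\mathrm{NP}=\mathrm{RP}$.
2. *Depth-$d$ circuits are properly learnable.*
3. *There is a $\delta$-weak learner for depth $d$.*

**Proof.** Suppose that NP = RP. Finding a depth-$d$ circuit of size at most $s$ that is consistent with a sample is an NP search problem. It can therefore be solved in randomised polynomial time, with success probability at least $9/10$. By Lemma 1, a sample of size $O(s\log(s+n)/\epsilon)$ suffices for learning. This gives statement 2.

Statement 2 implies statement 3 on taking $s=n$ and $\epsilon=\frac14$.

Finally, let $A$ be a $\delta$-weak learner. Choose an integer $R\ge1$ such that $A$ runs in time $n^R$ for all large $n$, and define $K$ and $r$ as above. We decide SAT as follows.

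1. Apply Theorem 2 with $\zeta=1/r$ to obtain a graph $G$, and set $n=N^{K+9}$.
2. Run $A$ for at most $n^R$ steps on examples from $\mathcal P_G$. If $d(n)\ge3$, answer its membership queries by evaluating $f_G$, which is defined for every $G$.
3. Reject unless $A$ outputs a circuit $C$ of depth $d(n)$ and size at most $n^R$.
4. Draw $n^3$ fresh examples. Accept exactly when $C$ is correct on at least a fraction $\frac12+\frac34n^{\delta-1}$ of them.

This takes polynomial time. By Hoeffding's inequality, the fraction observed in step 4 differs from $\Pr[C(x)=y]$ by less than $\frac14n^{\delta-1}$, except with probability $2e^{-n/8}$.

If $\chi(G)\le N^{1/r}$, Lemma 5 shows that the examples and the query answers come from one legitimate target. The procedure then accepts with probability at least $\frac23-o(1)$. If $\alpha(G)\le N^{1/r}$, Lemma 6 applies to every circuit that passes step 3, and the procedure accepts with probability $o(1)$.

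Allowing for the error in Theorem 2, satisfiable instances are accepted with probability at least $0.6$, and unsatisfiable ones with probability at most $0.1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP [26]. ∎

## 4. Conclusion

Proper learning of bounded-depth circuits is possible in polynomial time exactly when NP = RP. The targets in the proof are monotone formulas, while the hypotheses are arbitrary circuits of the same depth. The hardness therefore also applies to every representation class between these two.

The argument has three limits. It needs the depth of the hypothesis to match that of the target, since one extra layer suffices to fit the distributions $\mathcal P_G$. It excludes advantage $n^{-1+\delta}$ rather than every inverse-polynomial advantage. It also uses a specially constructed distribution. Whether it is NP-hard to learn DNF formulas by circuits of arbitrary constant depth remains open.

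## Appendix A. Approximately consistent circuits

The same construction gives a gap for the optimisation problem in which the examples are supplied as an explicit list, with repetitions allowed.

**Theorem 8.** *Let $d$ be admissible and let $0<\epsilon<\frac12$. Given $m$ labelled examples on $n\le m^\epsilon$ variables, it is NP-hard under randomised polynomial-time reductions to distinguish the following cases.*

- *Some monotone depth-$d$ formula of size at most $m^\epsilon$ is correct on all the examples.*
- *Every depth-$d$ circuit of size at most $m^{1-\epsilon}$ is correct on at most a fraction $\frac12+\epsilon$ of them.*

**Proof.** Use the construction of Section 3 with $\delta=\frac12$ and $R=\lceil1/\epsilon\rceil$, on a graph supplied by Theorem 2 with $\zeta=1/r$. Draw $m=n^{R+1}$ examples from $\mathcal P_G$. Then $n\le m^\epsilon$ and $m^{1-\epsilon}\le n^R$.

If $\chi(G)\le N^{1/r}$, Lemma 5 gives the first case. Suppose instead that $\alpha(G)\le N^{1/r}$. By Lemma 6, every depth-$d$ circuit of size at most $n^R$ predicts $y$ with probability at most $\frac12+\frac\epsilon2$, for large $n$. By Hoeffding's inequality, any one such circuit is correct on more than a fraction $\frac12+\epsilon$ of the sample with probability at most $e^{-\epsilon^2m/2}$. These circuits compute only $2^{O(n^R\log n)}$ functions, so the second case holds with probability $1-o(1)$. ∎

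The gap is a factor $m^{1-2\epsilon}$, with $\epsilon$ arbitrarily small. The exponent $1$ is optimal for samples with this few variables: listing the positive examples always gives a consistent DNF of size at most $m(n+1)\le2m^{1+\epsilon}$, provided that no point carries both labels.

## References

[1] L. G. Valiant, A theory of the learnable, *Communications of the ACM* 27 (1984).

[2] L. Pitt, L. G. Valiant, Computational limitations on learning from examples, *Journal of the ACM* 35 (1988).

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Occam's razor, *Information Processing Letters* 24 (1987).

[4] R. Board, L. Pitt, On the necessity of Occam algorithms, *Theoretical Computer Science* 100 (1992).

[5] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, T. Pitassi, The complexity of properly learning simple concept classes, *Journal of Computer and System Sciences* 74 (2008).

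[6] V. Feldman, Hardness of approximate two-level logic minimization and PAC learning with membership queries, *Journal of Computer and System Sciences* 75 (2009).

[7] S. Khot, R. Saket, Hardness of minimizing and learning DNF expressions, FOCS 2008.

[8] P. Chalermsook, B. Laekhanukit, D. Nanongkai, Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs, FOCS 2014.

[9] M. Kharitonov, Cryptographic hardness of distribution-specific learning, STOC 1993.

[10] A. Daniely, G. Vardi, From local pseudorandom generators to hardness of learning, COLT 2021.

[11] G. Vardi, Hardness of learning juntas and decision trees from subexponential LWE, arXiv:2611.41514 (2026).

[12] C. Koch, C. Strassle, L.-Y. Tan, Superpolynomial lower bounds for decision tree learning and testing, SODA 2023.

[13] C. Koch, C. Strassle, L.-Y. Tan, Fast decision tree learning solves hard coding-theoretic problems, FOCS 2024.

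[14] B. Cavalar, S. F. de Rezende, M. Gray, R. Santhanam, ETH-hardness of learning monotone circuits and approximating their size, arXiv:2607.12331 (2026).

[15] E. Allender, L. Hellerstein, P. McCabe, T. Pitassi, M. Saks, Minimizing disjunctive normal form formulas and AC⁰ circuits given a truth table, *SIAM Journal on Computing* 38 (2008).

[16] R. Ilango, Constant depth formula and partial function versions of MCSP are hard, FOCS 2020.

[17] S. Hirahara, NP-hardness of learning programs and partial MCSP, FOCS 2022.

[18] M. Sipser, Borel sets and circuit complexity, STOC 1983.

[19] J. Håstad, Almost optimal lower bounds for small depth circuits, STOC 1986.

[20] J. Håstad, B. Rossman, R. A. Servedio, L.-Y. Tan, An average-case depth hierarchy theorem for Boolean circuits, *Journal of the ACM* 64 (2017).

[21] L. Cai, J. Chen, J. Håstad, Circuit bottom fan-in and computational power, *SIAM Journal on Computing* 27 (1998).

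[22] A. A. Razborov, Bounded arithmetic and lower bounds in Boolean complexity, in *Feasible Mathematics II*, Birkhäuser, 1995.

[23] N. Thapen, Notes on switching lemmas, arXiv:2202.05651 (2022).

[24] B. Applebaum, B. Barak, D. Xiao, On basing lower-bounds for learning on worst-case assumptions, FOCS 2008.

[25] U. Feige, J. Kilian, Zero knowledge and the chromatic number, *Journal of Computer and System Sciences* 57 (1998).

[26] K.-I. Ko, Some observations on the probabilistic algorithms and NP-hard problems, *Information Processing Letters* 14 (1982).
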